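# On Bramble–Pasciak-type preconditioners that require no scaling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Greif, Liesen and Ramme (arXiv, 2026) considered saddle point matrices with a positive definite (1,1)-block and a negative semi-definite (2,2)-block. They proved that the Bramble–Pasciak-minus (BP$^-$) preconditioned matrix is diagonalizable with real eigenvalues for all positive definite block approximations, but did not obtain a corresponding inner product. We determine all members of Krzyżanowski's family of weighted block LDU preconditioners that have this property, and we give an inner product in closed form for each of them. For nonnegative weights, which include BP$^-$, the inner product does not depend on the (1,1)-block, and this block may be any symmetric matrix. For a positive definite (1,1)-block we prove sharp bounds for every single eigenvalue. Finally, we extend the classification of the weights to block tridiagonal multiple saddle point matrices.

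## 1 Introduction

Our subject is the preconditioning of saddle point systems

$$
\mathcal S u=b,\qquad \mathcal S=\begin{bmatrix}A&B^T\\ B&-C\end{bmatrix},\tag{1}
$$

where $A\in\mathbb R^{n\times n}$ and $C\in\mathbb R^{m\times m}$ are symmetric. We say that the *standard assumptions* hold if $A\succ0$, $C\succeq0$, $n>m\ge1$ and $\operatorname{rank}B=m$. In this case we write $S=C+BA^{-1}B^T$.

Given $A_0,S_0\succ0$ and real numbers $\alpha,\delta$ and $\beta\ne0$, let

$$
\mathcal P=\underbrace{\begin{bmatrix}I&0\\ \alpha BA_0^{-1}&I\end{bmatrix}}_{\mathcal L}
\begin{bmatrix}A_0&0\\0&\beta S_0\end{bmatrix}
\underbrace{\begin{bmatrix}I&\delta A_0^{-1}B^T\\0&I\end{bmatrix}}_{\mathcal U},
\qquad \mathcal M=\mathcal P^{-1}\mathcal S.\tag{2}
$$

This family is due to Krzyżanowski [7]; see also [12]. Table 1 lists some of its members.

| $(\alpha,\beta,\delta)$ | Method |
|---|---|
| $(1,-1,0)$ | Bramble–Pasciak (BP) [4] |
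| $(-1,1,0)$ | BP$^+$ [13] |
| $(1,1,0)$ | BP$^-$ [6] |
| $(0,1,0)$ | block diagonal [1] |
| $(1,1,1)$ | positive definite block factorization [11] |

*Table 1: Special cases of (2).*

Although $\mathcal M$ is usually nonsymmetric, MINRES [10] can be applied as soon as one knows an inner product in which $\mathcal M$ is selfadjoint. The customary block diagonal candidates often require a scaling condition, such as $A_0\prec A$ for BP and $A_0\succ A$ for BP$^-$.

Cao [5] showed that the spectrum in the BP$^-$ case is real without such a condition. Greif, Liesen and Ramme [6, Theorem 2.4] proved that, under the standard assumptions, $\mathcal M$ is also diagonalizable. They left the construction of an inner product open [6, Remark 2.5], and their eigenvalue bounds for BP$^-$ [6, Theorem 3.3] assume $A_0\succ A$.

We strengthen both theorems of [6] as follows.

1. **Classification.** Fix any $\mathcal S$ that satisfies the standard assumptions. Then $\mathcal M$ is diagonalizable with real eigenvalues for all $A_0,S_0\succ0$ *if and only if* $\beta>0$ and $\alpha\delta\ge0$ (Theorem 2.5).
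2. **Inner products.** For all these parameters we give an explicit inner product (Theorem 2.2). If $\alpha,\delta\ge0$, the only assumption needed on $\mathcal S$ is $C\succeq0$. After one starting step, the resulting MINRES method needs one application of $\mathcal P^{-1}$ per iteration and no other solves.
3. **Sharp bounds.** For the same parameters, and under the standard assumptions, we enclose each eigenvalue in an interval that is optimal in terms of the data it uses (Theorem 3.1). For BP$^-$ and BP$^+$ we refine all bounds of [6, Theorem 3.3] and remove its scaling condition.
4. **More than two blocks.** For nonsingular block tridiagonal matrices whose diagonal blocks are semi-definite with alternating signs, we determine the weights for which block LDU preconditioning with positive definite pivots always gives a diagonalizable matrix with real eigenvalues (Theorem 3.4).

Some sufficient cases in the first two items are known or follow quickly from known results. If $\alpha=\delta$, then $\mathcal P\succ0$. The block triangular cases $\alpha\delta=0$, including BP$^-$, can be deduced from [7], directly or by transposition (see Remark 2.4). The case $\alpha,\delta<0$ with $C=0$ is also covered by [7]. To our knowledge, the remaining cases and the necessity of the conditions are new.

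Section 2 contains the inner products and the classification. Section 3 gives the eigenvalue bounds and the extension to more blocks, and Section 4 contains analytic examples. Section 5 closes the paper, and Appendix A describes the iteration. All statements about algorithms refer to exact arithmetic.

## 2 Variants of the Bramble–Pasciak preconditioner without scaling

For a matrix with real spectrum, $\operatorname{eig}_k$ denotes the $k$th smallest eigenvalue. We often use Weyl's monotonicity theorem: $X\preceq Y$ implies $\operatorname{eig}_k(X)\le\operatorname{eig}_k(Y)$. Define

$$
T_\alpha=C+\alpha BA_0^{-1}B^T,\qquad
\mathcal H=\begin{bmatrix}A_0-\alpha A&0\\0&\beta S_0+\delta T_\alpha\end{bmatrix},\qquad
\Gamma=\begin{bmatrix}\alpha I_n&0\\0&\delta I_m\end{bmatrix}.
$$

The symmetry statement in the first lemma is from [7]. We include a short proof.

**Lemma 2.1.** *We have $\mathcal P=\mathcal H+\mathcal S\Gamma$, and $\mathcal H\mathcal M$ is symmetric.*

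*Proof.* The first claim follows by multiplying out (2). If $\mathcal S$ is nonsingular, then $\mathcal H\mathcal M^{-1}=\mathcal H\mathcal S^{-1}\mathcal H+\mathcal H\Gamma$ is symmetric. Hence so is $\mathcal M^T(\mathcal H\mathcal M^{-1})\mathcal M=\mathcal M^T\mathcal H$. For singular $\mathcal S$, apply this to $\mathcal S+\tau I$ and let $\tau\to0$. ∎

The matrix $\mathcal H$ can be indefinite or singular. For a different nonsymmetric saddle point matrix, Benzi and Simoncini [2] and Liesen and Parlett [8] obtained definite forms, under spectral conditions, by multiplying an indefinite form by a shift of the matrix. We adapt this idea, but *divide* by a shift. For the right shift, the singularities cancel. A positive $\beta$ can be absorbed into $S_0$, so we take $\beta=1$.

**Theorem 2.2.** *Let $A$ and $C$ be symmetric, let $B$ be arbitrary, and let $A_0,S_0\succ0$ and $\beta=1$.*

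*(i) If $\alpha,\delta\ge0$ and $C\succeq0$, put $\theta=\alpha$ and $\mathcal W=\mathcal V^{-1}$, where*

$$
\mathcal V=\begin{bmatrix}
A_0^{-1}+\alpha\delta A_0^{-1}B^TS_0^{-1}BA_0^{-1}&-\alpha A_0^{-1}B^TS_0^{-1}\\
-\alpha S_0^{-1}BA_0^{-1}&S_0^{-1}(S_0+\alpha T_\alpha)(S_0+\delta T_\alpha)^{-1}
\end{bmatrix}.
$$

*(ii) If $\alpha,\delta\le0$ and $A\succeq0$, put $\theta=\delta$ and*

$$
\mathcal W=\mathcal U^T\begin{bmatrix}(A_0-\alpha A)(A_0-\delta A)^{-1}A_0&0\\0&S_0\end{bmatrix}\mathcal U .
$$

*In both cases $\mathcal W$ is well defined and symmetric positive definite, the identity*

$$
\mathcal W(I-\theta\mathcal M)=\mathcal H\tag{3}
$$

*holds, and $\mathcal M$ is $\mathcal W$-selfadjoint. Thus $\mathcal M$ is diagonalizable with real eigenvalues. It has as many positive, negative and zero eigenvalues as $\mathcal S$.*

*Proof.* Apply the congruence with $\operatorname{diag}(A_0,S_0)^{-1/2}$ to $\mathcal S,\mathcal P,\mathcal H,\mathcal W$, and the inverse congruence to $\mathcal V$. This preserves all formulas and changes $\mathcal M$ by a similarity. We may therefore *normalize* $A_0=I$ and $S_0=I$. Then, with $T=T_\alpha=C+\alpha BB^T$,

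$$
\mathcal P=\begin{bmatrix}I&\delta B^T\\ \alpha B&I+\alpha\delta BB^T\end{bmatrix},\qquad
\mathcal H=\begin{bmatrix}I-\alpha A&0\\0&I+\delta T\end{bmatrix}.
$$

(i) Since $T\succeq0$, the (2,2)-block $(I+\alpha T)(I+\delta T)^{-1}$ of $\mathcal V$ is symmetric positive definite. Its Schur complement in $\mathcal V$ is

$$
\begin{aligned}
&I+\alpha\delta B^TB-\alpha^2B^T(I+\delta T)(I+\alpha T)^{-1}B\\
&\qquad=I+\alpha(\delta-\alpha)B^T(I+\alpha T)^{-1}B\\
&\qquad\succeq I-\alpha^2B^T(I+\alpha^2BB^T)^{-1}B=(I+\alpha^2B^TB)^{-1}\succ0 .
\end{aligned}
$$

Here we used $\alpha\delta\ge0$ and $\alpha T\succeq\alpha^2BB^T$. Hence $\mathcal V\succ0$. Next,

$$
\begin{aligned}
\mathcal P\,\mathcal V\mathcal H
&=\mathcal P\begin{bmatrix}(I+\alpha\delta B^TB)(I-\alpha A)&-\alpha B^T(I+\delta T)\\-\alpha B(I-\alpha A)&I+\alpha T\end{bmatrix}\\
&=\begin{bmatrix}I-\alpha A&(\delta-\alpha)B^T\\0&I+\alpha\delta BB^T+\alpha C\end{bmatrix}
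=\mathcal P-\alpha\mathcal S .
\end{aligned}
$$

So $\mathcal V\mathcal H=I-\alpha\mathcal M$, which is (3).

(ii) The matrix $R=(I-\alpha A)(I-\delta A)^{-1}$ is symmetric positive definite, and hence $\mathcal W\succ0$. We have

$$
\mathcal U(I-\delta\mathcal M)=\mathcal L^{-1}(\mathcal P-\delta\mathcal S)
=\begin{bmatrix}I-\delta A&0\\-\delta B(I-\alpha A)&I+\delta T\end{bmatrix}.
$$

Multiplying from the left by $\mathcal U^T\operatorname{diag}(R,I)$ gives $\mathcal H$, which is (3).

In both cases, if $\theta\ne0$, then $\mathcal W\mathcal M=(\mathcal W-\mathcal H)/\theta$ is symmetric. If $\theta=0$, then $\mathcal W=\mathcal H$, and Lemma 2.1 applies.

Finally, replace $(\alpha,\delta)$ by $(\tau\alpha,\tau\delta)$ with $0\le\tau\le1$. Along this path $\mathcal M$ is diagonalizable, has real eigenvalues and has constant rank. So no eigenvalue reaches or leaves zero. At $\tau=0$ we have $\mathcal M=\mathcal S$, which proves the last claim. ∎

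In (i) the inner product is independent of $A$, and in (ii) it is independent of $C$. For BP$^-$ it takes a simple form.

**Corollary 2.3.** *Let $(\alpha,\beta,\delta)=(1,1,0)$, $A=A^T$, $C\succeq0$ and $A_0,S_0\succ0$. Put $\mathcal D=\operatorname{diag}(A_0,S_0+C)$ and $t=\lambda_{\max}(S_0^{-1}T_1)$. Then $\mathcal W=\mathcal P^T\mathcal D^{-1}\mathcal P$, and*

$$
(2+t)^{-1}\operatorname{diag}(A_0,S_0)\preceq\mathcal W\preceq(2+t)\operatorname{diag}(A_0,S_0).
$$

*Proof.* After normalization,

$$
\mathcal V=\begin{bmatrix}I&-B^T\\-B&I+T_1\end{bmatrix}=\mathcal P^{-1}\mathcal D\mathcal P^{-T},\qquad
\mathcal W\preceq\mathcal P^T\mathcal P=\begin{bmatrix}I+B^TB&B^T\\B&I\end{bmatrix}.
$$

The 2-norm of a positive semi-definite block matrix is at most the sum of the 2-norms of its diagonal blocks. Hence $\|\mathcal V\|_2\le2+t$ and $\|\mathcal W\|_2\le2+t$. ∎

Thus, unlike $\mathcal H$, the matrix $\mathcal W$ does not degenerate as $A_0\to A$. MINRES in this inner product minimizes $\|b-\mathcal Su_k\|_{\mathcal D^{-1}}$. It is equivalent to ordinary MINRES with the preconditioner $\mathcal D$, applied to the symmetric matrix

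$$
\mathcal S\mathcal P^{-1}\mathcal D=\begin{bmatrix}A-B^TS_0^{-1}B&B^T(I+S_0^{-1}C)\\(I+CS_0^{-1})B&-C-CS_0^{-1}C\end{bmatrix}.\tag{4}
$$

Appendix A shows how to avoid solves with $S_0+C$.

**Remark 2.4.** The matrix $\mathcal D$ is Krzyżanowski's $\mathcal H$ for the parameters $(0,1,1)$, that is, for the transposed BP$^-$ preconditioner. Since $\mathcal S\mathcal P^{-1}=(\mathcal P^{-T}\mathcal S)^T$, the inner product of Corollary 2.3 can also be obtained from [7] by transposition. This argument does not extend to $\alpha\delta>0$, where the matrices $\mathcal H$ for $\mathcal P$ and $\mathcal P^T$ can both be indefinite; see Example 4.2.

We now show that no other parameters work, even for a single fixed matrix $\mathcal S$.

**Theorem 2.5.** *Let $\mathcal S$ satisfy the standard assumptions, and fix $\alpha,\delta\in\mathbb R$ and $\beta\ne0$. The following are equivalent:*

*(i) $\mathcal M$ has real eigenvalues for all $A_0,S_0\succ0$.*

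*(ii) $\mathcal M$ is diagonalizable with real eigenvalues for all $A_0,S_0\succ0$.*

*(iii) $\beta>0$ and $\alpha\delta\ge0$.*

*Proof.* Theorem 2.2 shows that (iii) implies (ii), and (ii) implies (i). Assume (i).

We first pass to compressions of $\mathcal S$. Let $X\in\mathbb R^{n\times k}$, $y\in\mathbb R^m$ and $Z=\operatorname{diag}(X,y)$. Put $\widehat{\mathcal S}=Z^T\mathcal SZ$, and let $\widehat{\mathcal P}$ be the preconditioner (2) for $\widehat{\mathcal S}$ with identity matrices in place of $A_0$ and $S_0$. Choose $A_0^{-1}=XX^T+\tau I$ and $S_0^{-1}=yy^T+\tau I$. Inverting the three factors in (2) shows that $\mathcal P^{-1}\to Z\widehat{\mathcal P}^{-1}Z^T$ as $\tau\downarrow0$. So $Z\widehat{\mathcal P}^{-1}Z^T\mathcal S$ has real eigenvalues. Its nonzero eigenvalues are those of $\widehat{\mathcal P}^{-1}\widehat{\mathcal S}$. Therefore

$$
\det(\widehat{\mathcal S}-\lambda\widehat{\mathcal P})\ \text{ has only real zeros, for all } X \text{ and } y.\tag{5}
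$$

If $X=x$ is a vector, put $a=x^TAx$, $e=y^TCy$ and $s=(y^TBx)^2$. With $\omega(\lambda)=e+(\beta+\alpha\delta s)\lambda$, the determinant is

$$
\begin{aligned}
\chi(\lambda)&=(\lambda-a)\,\omega(\lambda)-(1-\alpha\lambda)(1-\delta\lambda)s\\
&=\beta\lambda^2+\big(e-\beta a+s(\alpha+\delta-\alpha\delta a)\big)\lambda-(ae+s).
\end{aligned}\tag{6}
$$

From now on, $y\neq0$ and $x$ is a nonzero multiple of $A^{-1}B^Ty$. Then $a,s>0$, and we may rescale $x$ and $y$ independently.

Suppose that $\beta<0$. Rescale $y$ so that $(e+\beta a)^2+4\beta s<0$. If $e>0$, this is achieved by $e=-\beta a$, and if $e=0$, by a large $s$. Now replace $(x,y)$ by $(\tau x,\tau y)$, and call the resulting polynomial $\chi_\tau$. As $\tau\to0$,

$$
\tau^{-4}\chi_\tau(\tau^2z)\to\beta z^2+(e-\beta a)z-(ae+s).
$$

The discriminant of the limit is $(e+\beta a)^2+4\beta s<0$. This contradicts (5), so $\beta>0$.

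Suppose next that $\alpha\delta<0$. Rescale so that $\alpha\delta s=-2\beta$, which gives $\omega(\lambda)=e-\beta\lambda$. Replacing $(x,y)$ by $(x/\tau,\tau y)$ keeps $s$ fixed and makes $e$ as small as we wish. We can therefore arrange that

$$
\chi(e/\beta)=-(1-\alpha e/\beta)(1-\delta e/\beta)\,s<0 .
$$

The larger zero $\nu$ of $\chi$ then satisfies $\nu>e/\beta\ge0$, $\chi'(\nu)>0$ and $\omega(\nu)<0$.

Since $n>m$, there is a vector $w\in\ker B$ with $w^TAw=\nu$. It satisfies $w^TAx=0$. For $X=[\,x+\tau w,\ w\,]$ we have

$$
X^TAX=\begin{bmatrix}a+\tau^2\nu&\tau\nu\\ \tau\nu&\nu\end{bmatrix},\qquad y^TBX=[\,y^TBx,\ 0\,],
$$

and expansion along the second row gives

$$
\det(\widehat{\mathcal S}-\lambda\widehat{\mathcal P})=(\nu-\lambda)\chi(\lambda)+\tau^2\nu\lambda\,\omega(\lambda).
$$

Substitute $\lambda=\nu+\tau z$ and divide by $\tau^2$. As $\tau\to0$, the result converges locally uniformly to $-\chi'(\nu)z^2+\nu^2\omega(\nu)$, whose zeros are nonreal. By Hurwitz's theorem, the determinant has nonreal zeros for small $\tau\ne0$. This again contradicts (5). ∎

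Under (iii), the matrix $\mathcal M$ has eigenvalues of both signs. Hence no member of (2) has a positive spectrum for all $A_0,S_0\succ0$. Within this family, a condition on the block approximations is unavoidable if one wants to use conjugate gradients.

## 3 Spectral analysis of the preconditioned matrices

In Sections 3.1 and 3.2 we assume that $\beta=1$ and $\alpha\delta\ge0$. We begin with scalar blocks, because they supply the endpoints of the general bounds.

### 3.1 The scalar case

For $a>0$ and $e,s\ge0$, write the polynomial (6) as $\chi(\lambda;a,e,s)=(\lambda-\nu_+)(\lambda+\nu_-)$, where

$$
\nu_\pm(a,e,s)=\sqrt{q^2+ae+s}\pm q,\qquad q=\tfrac12\big(a-e-s(\alpha+\delta-\alpha\delta a)\big).
$$

We have $\nu_+>0$ and $\nu_+(a,e,0)=a$. Moreover $\nu_-\ge0$, with $\nu_->0$ if $e+s>0$. For $\lambda>0$, the sign of $\chi(\lambda)$ is that of $\lambda-\nu_+$.

For $\mu>0$ put

$$
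g_\mu(a)=\frac{(1+\alpha\mu)(1+\delta\mu)}{a+\mu}-\alpha\delta\mu,
$$

which is a monotone function of $a>0$. By (6), $\chi(-\mu)=(a+\mu)(\mu-e-g_\mu(a)s)$. Hence, for $0\le s\le t$,

$$
\operatorname{sign}\big(\mu-\nu_-(a,t-s,s)\big)=\operatorname{sign}\big(\mu-t-(g_\mu(a)-1)s\big).\tag{7}
$$

### 3.2 General spectral analysis

Inclusion sets for the whole spectrum under block triangular preconditioning are given in [5, 6, 14], and for negative $\beta$ in [9, 15]. We use the same block elimination as the proof of [6, Theorem 3.3]. Expressing bounds through scalar polynomials is also an established technique; see, for example, [3]. We add a counting argument that locates each eigenvalue separately. Below, $\operatorname{conv}$ denotes the smallest interval that contains the listed numbers.

**Theorem 3.1.** *Let the standard assumptions hold, and let $A_0,S_0\succ0$, $\beta=1$ and $\alpha\delta\ge0$. Put*

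$$
a_i=\operatorname{eig}_i(A_0^{-1}A),\qquad t_j=\operatorname{eig}_j\big(S_0^{-1}(C+BA_0^{-1}B^T)\big).
$$

*Let $\sigma\ge\lambda_{\max}(S_0^{-1}BA_0^{-1}B^T)$ and $\sigma_j=\min\{t_j,\sigma\}$. Denote the positive eigenvalues of $\mathcal M$ by $\lambda_1\le\dots\le\lambda_n$, and the moduli of its negative eigenvalues by $\mu_1\le\dots\le\mu_m$. Then*

$$
\lambda_i\in\operatorname{conv}\{a_i,\ \nu_+(a_i,0,\sigma)\},\tag{8}
$$

$$
\mu_j\in\operatorname{conv}\{t_j,\ \nu_-(a_1,t_j-\sigma_j,\sigma_j),\ \nu_-(a_n,t_j-\sigma_j,\sigma_j)\}.\tag{9}
$$

*No smaller closed interval is valid in (8) for all problems with the given $a_i$ and upper bound $\sigma$. The same holds in (9) for the given $a_1,a_n,t_j$ and $\sigma$.*

*Proof.* Normalize $A_0=I$ and $S_0=I$. Put $T=C+BB^T$, $Q=I+\alpha\delta BB^T$ and $p(\lambda)=(1-\alpha\lambda)(1-\delta\lambda)$. For $\lambda,\mu>0$ define the symmetric matrices

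$$
G(\lambda)=A+p(\lambda)B^T(C+\lambda Q)^{-1}B,\qquad F(\mu)=C+Bg_\mu(A)B^T .
$$

Eliminating the negative definite (2,2)-block of $\mathcal S-\lambda\mathcal P$ leaves $G(\lambda)-\lambda I$. Eliminating the positive definite (1,1)-block of $\mathcal S+\mu\mathcal P$ leaves $\mu I-F(\mu)$. Consider the continuous functions

$$
\phi_i(\lambda)=\operatorname{eig}_i(G(\lambda))-\lambda,\qquad \psi_j(\mu)=\operatorname{eig}_j(F(\mu))-\mu .
$$

The number of $\phi_i$ that vanish at $\lambda$ equals $\dim\ker(\mathcal M-\lambda I)$. The number of $\psi_j$ that vanish at $\mu$ equals $\dim\ker(\mathcal M+\mu I)$.

We first determine the sign of $\phi_i$. Since

$$
0\preceq B^T(C+\lambda Q)^{-1}B\preceq\frac{\sigma}{\lambda(1+\alpha\delta\sigma)}I,
$$

Weyl's theorem gives, for each $\lambda>0$, some $s\in[0,\sigma]$ with

$$
\phi_i(\lambda)=a_i-\lambda+\frac{p(\lambda)s}{\lambda(1+\alpha\delta s)}=-\frac{\chi(\lambda;a_i,0,s)}{\lambda(1+\alpha\delta s)} .
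$$

The numerator is affine in $s$. To the left of the interval (8) it is negative for $s=0$ and $s=\sigma$, and to the right it is positive for both. Hence $\phi_i>0$ to the left of (8), and $\phi_i<0$ to the right.

Next we consider $\psi_j$. Let $g_-\le g_+$ be the two numbers $g_\mu(a_1)$ and $g_\mu(a_n)$. Then

$$
T+(g_--1)BB^T\preceq F(\mu)\preceq T+(g_+-1)BB^T,
$$

and we also have $BB^T\preceq T$ and $BB^T\preceq\sigma I$.

If $\mu$ lies to the right of (9), then $\mu>t_j$, and (7) gives $\mu>t_j+(g_+-1)\sigma_j$. Therefore

$$
\operatorname{eig}_j(F(\mu))\le t_j+\max\{0,g_+-1\}\,\sigma_j<\mu .
$$

If $\mu>0$ lies to the left of (9), then $\mu<t_j$ and $\mu<t_j+(g_--1)\sigma_j$. There are three cases.

- If $g_-\ge1$, then $\operatorname{eig}_j(F(\mu))\ge t_j>\mu$.
- If $g_-<1$ and $\sigma_j=\sigma$, then $\operatorname{eig}_j(F(\mu))\ge t_j+(g_--1)\sigma>\mu$.
- If $g_-<1$ and $\sigma_j=t_j$, then $g_-t_j>\mu$, so $g_->0$. From $F(\mu)\succeq g_-T$ we get $\operatorname{eig}_j(F(\mu))\ge g_-t_j>\mu$.

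Hence $\psi_j>0$ to the left of (9), and $\psi_j<0$ to the right.

Each of the $n+m$ functions thus has a zero in its interval. The geometric multiplicities of the eigenvalues of $\mathcal M$ sum to at most $n+m$. So each function has exactly one zero, and these zeros account for the whole spectrum. Since $\phi_i\le\phi_{i+1}$ and $\psi_j\le\psi_{j+1}$, the zeros are ordered by their indices. This proves (8) and (9), and also

$$
\lambda_i=\operatorname{eig}_i(G(\lambda_i)),\qquad \mu_j=\operatorname{eig}_j(F(\mu_j)).\tag{10}
$$

For the sharpness of (9), let $\{a,a'\}=\{a_1,a_n\}$, and take

$$
A=\operatorname{diag}(aI_m,a'I_{n-m}),\qquad B=\sqrt s\,[\,I_m\ \ 0\,],\qquad C=(t_j-s)I_m .
$$

Then $\mu_j=\nu_-(a,t_j-s,s)$. The choices $s=\sigma_j$ and $s\downarrow0$ give the three numbers in (9).

For the sharpness of (8), take $C=0$ and a diagonal $A\succ0$ whose $i$th entry is $a_i$, with $i-1$ entries below and $n-i$ entries above the interval (8). Let $B$ run through full rank matrices with $\|B\|_2^2\le\sigma$. If $B\to0$, then $\lambda_i\to a_i$. If $B$ tends to the matrix whose only nonzero entry is $\sqrt\sigma$ in position $(1,i)$, then $\lambda_i\to\nu_+(a_i,0,\sigma)$. ∎

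Write $\underline a=\min\{1,a_1\}$ and $\overline a=\max\{1,a_n\}$.

**Corollary 3.2.** *Let the assumptions of Theorem 3.1 hold.*

*(i) For BP$^-$, each $\lambda_i$ lies between $a_i$ and $1$, and*

$$
\rho_j(\overline a)\le\mu_j\le\rho_j(\underline a),\qquad
\rho_j(a)=\tfrac12\Big(t_j-a+\sqrt{(t_j+a)^2+4(1-a)\sigma_j}\Big).
$$

*Moreover, $\underline a\,\zeta_j\le\mu_j\le\overline a\,\zeta_j$, where $\zeta_j=\operatorname{eig}_j(S_0^{-1}S)$.*

*(ii) For BP$^+$, put $c_j=\operatorname{eig}_j(S_0^{-1}C)$ and $\xi_i=\operatorname{eig}_i(A_0^{-1}(A+B^TS_0^{-1}B))$. Then*

$$
\frac{t_j}{1+a_n+\sigma_j}\le\mu_j\le\max\{1,c_j\},\qquad
a_i\le\lambda_i\le\frac{\xi_i}2+\sqrt{\frac{\xi_i^2}4+\sigma}.
$$

*Proof.* We keep the normalization.

(i) The values $\chi(a;a,0,\sigma)=(a-1)\sigma$ and $\chi(1;a,0,\sigma)=1-a$ show that $\nu_+(a,0,\sigma)$ lies between $a$ and $1$. Now apply (8).

Next, $\rho_j(a)=\nu_-(a,t_j-\sigma_j,\sigma_j)$ and $\rho_j(1)=t_j$. The function $g_\mu(a)=(1+\mu)/(a+\mu)$ is strictly decreasing in $a$, and by (7) so is $\rho_j$. Now apply (9).

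Finally, $a\,g_\mu(a)$ is a convex combination of $1$ and $a$. Hence $\underline aS\preceq F(\mu)\preceq\overline aS$, and (10) gives the last claim.

(ii) The number $\mu=\nu_-(a,e,s)$ satisfies

$$
\mu-e=\frac{(1-\mu)s}{a+\mu}\ge\frac{(1-\mu)s}{a+1},
$$

so $\mu\ge(e+s)/(1+a+s)$. With (9), this gives the lower bound on $\mu_j$. The other three bounds follow from (10), because $F(\mu)\preceq C$ for $\mu\ge1$ and $A\preceq G(\lambda)\preceq A+B^TB+(\sigma/\lambda)I$. ∎

To compare with [6, Theorem 3.3], take $\sigma=\lambda_{\max}(S_0^{-1}BA_0^{-1}B^T)$.

- For BP$^-$, that theorem assumes $a_n<1$ and gives the set $[-\rho_m(0),-t_1]\cup[a_1,1]$. Part (i) needs no such assumption, and it replaces $\rho_m(0)$ by the strictly smaller $\rho_m(\underline a)$.
- For BP$^+$, part (ii) replaces the lower bound $t_1/((1+a_n)(1+\sigma))$ by the strictly larger $t_1/(1+a_n+\sigma_1)$.

The other six endpoints in [6] are recovered at the extreme indices.

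Part (i) and the usual Chebyshev estimate in the variable $\lambda^2$ show that the residuals of MINRES with BP$^-$ in the $\mathcal W$-inner product satisfy

$$
\|r_{2k}\|_{\mathcal D^{-1}}\le2\Big(\frac{\kappa-1}{\kappa+1}\Big)^k\|r_0\|_{\mathcal D^{-1}},\qquad
\kappa=\frac{\overline a\,\max\{1,\zeta_m\}}{\underline a\,\min\{1,\zeta_1\}}.
$$

Here $\kappa\to1$ as $A_0\to A$ and $S_0\to S$, whatever the inertia of $A_0-A$.

For a singular or indefinite $A$, the next result transfers any spectral gap known for the block diagonal preconditioner $\mathcal D$ to BP$^-$.

**Proposition 3.3.** *Let $A=A^T$, $C\succeq0$ and $A_0,S_0\succ0$, and let $\mathcal S$ be nonsingular. Define $\underline a,\overline a,t_m$ as above. For BP$^-$, the spectrum of $\mathcal M$ lies in $[\underline a-1-t_m,\ \overline a]$, and*

$$
0\le\operatorname{eig}_k(\mathcal M^{-1})-\operatorname{eig}_k(\mathcal S^{-1}\mathcal D)\le1,\qquad k=1,\dots,n+m .
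$$

*Proof.* The matrix $\widehat{\mathcal M}=\mathcal D^{-1/2}\mathcal S\mathcal P^{-1}\mathcal D^{1/2}$ is similar to $\mathcal M$. By (4), it is symmetric and differs from its value at $A=A_0$ by $\operatorname{diag}(A_0^{-1/2}AA_0^{-1/2}-I,\,0)$. For $A=A_0$, the matrix $\mathcal M$ is block triangular with eigenvalues $1$ and $-t_1,\dots,-t_m$. Weyl's theorem gives the first claim.

With $\Pi=\operatorname{diag}(0,I_m)$ we have $\mathcal P=\mathcal D+\Pi\mathcal S$. Hence $\widehat{\mathcal M}^{-1}=\mathcal D^{1/2}\mathcal S^{-1}\mathcal D^{1/2}+\Pi$, and Weyl's theorem gives the second claim. ∎

### 3.3 Multiple saddle point matrices

Fix $N\ge2$ and alternating signs $\epsilon_1,\dots,\epsilon_N\in\{\pm1\}$. By a *multiple saddle point matrix* we mean a nonsingular symmetric block tridiagonal matrix $\mathcal K$ with diagonal blocks $\epsilon_jE_j$, where $E_j\succeq0$, and with blocks $B_j$ in the positions $(j+1,j)$. The block sizes and the ranks of the $B_j$ are arbitrary.

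For $D_1,\dots,D_N\succ0$ and real weights $\alpha_j,\delta_j$, let

$$
\mathcal P=\mathcal L\operatorname{diag}(D_1,\dots,D_N)\,\mathcal U .
$$

Here $\mathcal L$ and $\mathcal U$ are unit lower and upper block bidiagonal, with off-diagonal blocks $\alpha_jB_jD_j^{-1}$ and $\delta_jD_j^{-1}B_j^T$. Thus $\mathcal P$ has the off-diagonal blocks $\alpha_jB_j$ and $\delta_jB_j^T$, and the diagonal blocks

$$
Q_1=D_1,\qquad Q_{j+1}=D_{j+1}+\alpha_j\delta_jB_jD_j^{-1}B_j^T .
$$

For $2\le j\le N-1$, put

$$
L_j(\lambda)=(1-\alpha_{j-1}\lambda)(1-\alpha_j\lambda),\qquad U_j(\lambda)=(1-\delta_{j-1}\lambda)(1-\delta_j\lambda).
$$

**Theorem 3.4.** *For fixed weights, the following are equivalent:*

*(i) $\mathcal P^{-1}\mathcal K$ is diagonalizable with real eigenvalues for every multiple saddle point matrix $\mathcal K$ and all $D_1,\dots,D_N\succ0$.*

*(ii) We have $\alpha_j\delta_j\ge0$ for $1\le j\le N-1$. In addition, for $2\le j\le N-1$ and all real $\lambda$ with $\epsilon_j\lambda<0$, the numbers $L_j(\lambda)$ and $U_j(\lambda)$ are both positive, both negative or both zero.*

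*Proof.* Negating $\mathcal K$, the signs $\epsilon_j$ and all weights leaves $\mathcal P$ and both statements unchanged. We refer to this as *symmetry*.

Put $p_j(\lambda)=(1-\alpha_j\lambda)(1-\delta_j\lambda)$, and let $n_\pm$ be the total size of the blocks with $\epsilon_j=\pm1$. Suppose that all $\alpha_j\delta_j\ge0$ and that $\lambda>0$. Then $R_j=(E_j+\lambda Q_j)^{-1}\succ0$, and we can eliminate the blocks with $\epsilon_j=-1$ from $\mathcal K-\lambda\mathcal P$. The Schur complement $Y(\lambda)$ has order $n_+$ and is block tridiagonal. For $\epsilon_i=1$ and $\epsilon_j=-1$ its blocks are

$$
\begin{gathered}
Y_{ii}=E_i-\lambda Q_i+p_{i-1}B_{i-1}R_{i-1}B_{i-1}^T+p_iB_i^TR_{i+1}B_i,\\
Y_{j+1,j-1}=L_j\,B_jR_jB_{j-1},\qquad Y_{j-1,j+1}=U_j\,(B_jR_jB_{j-1})^T,
\end{gathered}
$$

where terms with indices out of range are omitted.

*Assume (ii).* Let $\widehat Y(\lambda)$ arise from $Y(\lambda)$ by replacing both $L_j$ and $U_j$ by $\sqrt{L_jU_j}=\sqrt{p_{j-1}p_j}$. This matrix is symmetric and continuous in $\lambda>0$. By the sign condition, it is similar to $Y(\lambda)$ through a scaling of the blocks by nonzero scalars. Hence

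$$
\dim\ker\widehat Y(\lambda)=\dim\ker(\mathcal K-\lambda\mathcal P).
$$

For small $\lambda$ all $p_j$ are positive. Then $\widehat Y(\lambda)$ is the Schur complement in the symmetric matrix with diagonal blocks $\epsilon_jE_j-\lambda Q_j$ and subdiagonal blocks $\sqrt{p_j}B_j$. This matrix tends to $\mathcal K$ as $\lambda\downarrow0$. Now $\mathcal K$ is nonsingular, positive semi-definite on a subspace of dimension $n_+$, and negative semi-definite on one of dimension $n_-$. So it has $n_+$ positive and $n_-$ negative eigenvalues. The eliminated part is negative definite of order $n_-$, and hence $\widehat Y(\lambda)\succ0$ for small $\lambda$.

As $\lambda\to\infty$, we have $\lambda R_j\to Q_j^{-1}$ and $p_j/\lambda^2\to\alpha_j\delta_j$. So $-\widehat Y(\lambda)/\lambda$ converges to the Schur complement in the symmetric matrix with diagonal blocks $Q_j$ and subdiagonal blocks $\sqrt{\alpha_j\delta_j}B_j$. That matrix is the preconditioner with both weights equal to $\sqrt{\alpha_j\delta_j}$, so it is positive definite. Hence $\widehat Y(\lambda)\prec0$ for large $\lambda$.

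Each of the $n_+$ ordered eigenvalues of $\widehat Y(\lambda)$ therefore vanishes somewhere in $(0,\infty)$. So the geometric multiplicities of the positive eigenvalues of $\mathcal P^{-1}\mathcal K$ sum to at least $n_+$. By symmetry, those of the negative eigenvalues sum to at least $n_-$. This proves (i).

*Assume (i).* We can isolate any group of consecutive blocks by setting all other $B_i=0$ and $E_i=I$. For two blocks, symmetry and Theorem 2.5 give $\alpha_j\delta_j\ge0$.

Suppose that the sign condition fails. By isolation and symmetry we may assume that $N=3$, $j=2$ and $\epsilon_2=-1$. Take scalar blocks with $D_i=1$, $E_2=1$ and $B_1=B_2=\sqrt\tau$ for a small $\tau>0$. Given $\lambda_0>0$, choose $E_1$ and $E_3$ such that $Y_{11}(\lambda_0)=Y_{33}(\lambda_0)=0$. Then $E_1,E_3=\lambda_0+O(\tau)$ are positive, and $\det\mathcal K=-E_1E_3-\tau(E_1+E_3)\neq0$. In a complex neighborhood of $\lambda_0$, the polynomial $\det(\mathcal K-\lambda\mathcal P)$ has the same zeros, with multiplicities, as

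$$
\det Y=Y_{11}Y_{33}-\tau^2L_2U_2R_2^2 .
$$

If $L_2U_2$ is negative at some $\lambda_0>0$, use this $\lambda_0$. Since $Y_{ii}'=-1+O(\tau)$ near $\lambda_0$,

$$
\tau^{-2}\det Y(\lambda_0+\tau z)\to z^2-\frac{L_2(\lambda_0)U_2(\lambda_0)}{(1+\lambda_0)^2}
$$

locally uniformly as $\tau\downarrow0$. By Hurwitz's theorem there are nonreal eigenvalues for small $\tau$, which contradicts (i).

Otherwise $L_2U_2\ge0$ on $(0,\infty)$, and exactly one of the two factors vanishes at some $\lambda_0>0$. Then $\lambda_0$ is a multiple zero of $L_2U_2$, and hence of $\det Y$. But $Y(\lambda_0)$ has rank one. So $\lambda_0$ is a defective eigenvalue, which again contradicts (i). ∎

## 4 Examples

**Example 4.1.** Consider BP$^-$ with $C=0$, $A_0=\gamma A$ and $S_0=S$, as in [6, Example 3.4]. The spectrum is $\{\gamma^{-1},\pm\gamma^{-1/2}\}$; see [6, Section 3.1]. Here $a_i=t_j=\sigma=\gamma^{-1}$. For every $\gamma>0$, both (8) and (9) become the interval with endpoints $\gamma^{-1}$ and $\gamma^{-1/2}$. Every eigenvalue is therefore an endpoint of our inclusion set, and this set shrinks to $\{-1,1\}$ as $\gamma\to1$. The bounds in [6] require $\gamma>1$, and their negative interval tends to $[-(1+\sqrt5)/2,\,-1]$.

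**Example 4.2.** Take the scalar blocks $A=3$ and $B=C=A_0=S_0=1$, with $(\alpha,\beta,\delta)=(1,1,2)$. The matrices $\mathcal H$ for $\mathcal P$ and $\mathcal P^T$ are $\operatorname{diag}(-2,5)$ and $\operatorname{diag}(-5,4)$, so neither defines an inner product. Theorem 2.2 gives

$$
\mathcal M=\begin{bmatrix}7&5\\-2&-2\end{bmatrix},\qquad
\mathcal W=\frac14\begin{bmatrix}3&5\\5&15\end{bmatrix}\succ0,\qquad
\mathcal W\mathcal M=\frac14\begin{bmatrix}11&5\\5&-5\end{bmatrix}.
$$

**Example 4.3.** In Section 3.3, let $\alpha_j=\epsilon_j$. With $\delta_j=\epsilon_j$ we obtain the positive definite preconditioner of Pearson and Potschka [11], which takes $2N-1$ solves with the $D_j$. With $\delta_j=0$ for all $j$ we obtain the block triangular analogue of BP$^-$. For $N\ge3$ it violates condition (ii) of Theorem 3.4, because $L_j=1-\lambda^2$ and $U_j=1$.

Now take $\delta_j=\epsilon_j$ for $j\le N-2$, and $\delta_{N-1}=0$. This preconditioner takes $2N-2$ solves. By symmetry assume that $\epsilon_N=-1$. Then $\mathcal P$ is the BP$^-$ preconditioner in which

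- $A$ consists of the leading $N-1$ block rows and columns of $\mathcal K$,
- $A_0$ is the Pearson–Potschka preconditioner for $A$, and
- $C=E_N$ and $S_0=D_N$.

Although $A$ is in general indefinite, Corollary 2.3 supplies an inner product for all $D_j\succ0$.

Suppose that the exact Schur complements $D_1=E_1$ and $D_{j+1}=E_{j+1}+B_jD_j^{-1}B_j^T$ are positive definite, and use them in $\mathcal P$. Then $\mathcal K=\mathcal L\operatorname{diag}(\epsilon_jD_j)\mathcal L^T$, so $\mathcal P^{-1}\mathcal K=\mathcal U^{-1}\operatorname{diag}(\epsilon_jI)\mathcal L^T$ has only the eigenvalues $\pm1$. Since it is diagonalizable, MINRES terminates after at most two steps. This is the property proved in [11], obtained with one block solve fewer per application of the preconditioner.

## 5 Concluding remarks

Under the standard assumptions, the members of (2) that always give a diagonalizable matrix with real eigenvalues are exactly those with $\beta>0$ and $\alpha\delta\ge0$. Each of them has an explicit inner product and sharp bounds for its individual eigenvalues. In particular, BP$^-$ can be combined with an optimal three-term recurrence for all $A_0,S_0\succ0$, and the condition $A_0\succ A$ can be dropped.

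We have not studied rounding errors or computing times. For more than two blocks, Theorem 3.4 guarantees that an inner product exists, but we do not give a closed formula for all admissible weights.

## Appendix A. The three-term recurrence in the $\mathcal W$-inner product

Let the assumptions of Theorem 2.2 hold, with $\mathcal S$ nonsingular. If $z=\mathcal P^{-1}v$, then Lemma 2.1 gives $\mathcal Hz=v-\mathcal S\Gamma z$. So no products with $A_0$ or $S_0$ are needed, a device that goes back to [4]. For $\theta=0$ we have $\mathcal W=\mathcal H$, and the MINRES variant of [12] applies directly.

For $\theta\ne0$, one Richardson step together with (3) removes the inverses that occur in $\mathcal W$.

> **Algorithm 1.** Given an approximation $u_*$, set
> $$v_*=b-\mathcal Su_*,\qquad z_*=\mathcal P^{-1}v_*,\qquad u_0=u_*+\theta z_*,$$
> $$v=v_*-\theta\mathcal Sz_*,\qquad h=v_*-\mathcal S\Gamma z_*,\qquad v_0=h_0=0 .$$
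> For $k=1,2,\dots$:
>
> 1. Compute $z=\mathcal P^{-1}v$ and $\gamma_k=\sqrt{z^Th}$. Stop if $\gamma_k=0$.
> 2. Set $(v_k,z_k,h_k)=(v,z,h)/\gamma_k$.
> 3. Compute $f_k=\theta^{-1}(h_k-v_k+\mathcal S\Gamma z_k)$ and $\eta_k=z_k^Tf_k$.
> 4. Set $v=\mathcal Sz_k-\eta_kv_k-\gamma_kv_{k-1}$ and $h=f_k-\eta_kh_k-\gamma_kh_{k-1}$.

We claim that $h=\mathcal W\mathcal P^{-1}v$ at the start of every iteration. Initially $v=b-\mathcal Su_0$, and (3) gives

$$
\mathcal W\mathcal P^{-1}v=\mathcal W(I-\theta\mathcal M)z_*=\mathcal Hz_*=h .
$$

If the claim holds up to iteration $k$, then $h_k=\mathcal Wz_k$, and by (3),

$$
f_k=\theta^{-1}(\mathcal W-\mathcal H)z_k=\mathcal W\mathcal Mz_k .
$$

Step 4 then preserves the claim.

Consequently, the $z_k$ are the $\mathcal W$-orthonormal Lanczos vectors for $\mathcal M$ and $\mathcal P^{-1}(b-\mathcal Su_0)$, and the $\eta_k$ and $\gamma_k$ are the Lanczos coefficients. The Givens recurrences of [10] turn them into the iterates $u_k\in u_0+\operatorname{span}\{z_1,\dots,z_k\}$ that minimize $\|\mathcal P^{-1}(b-\mathcal Su_k)\|_{\mathcal W}$.

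The vectors $\mathcal Sz_k$ and $\mathcal S\Gamma z_k$ are built from the same four block products. Apart from vector operations, an iteration therefore costs one application of $\mathcal P^{-1}$ and one product with each block of $\mathcal S$.
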